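\documentclass[10pt,a4paper,abstract=true]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\KOMAoptions{DIV=12}
\setkomafont{disposition}{\bfseries}
\setlist[enumerate]{label=(\alph*),itemsep=0.1em}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\price}{\mathsf{P}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{assumption}[equation]{Assumption}
\newtheorem{convention}[equation]{General Convention}
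\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem*{notation}{Notation}

\begin{document}

\title{On the complexity of importance sampling\\ for basket call options}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask whether any variance reduction method, with its training included in the cost, can price all out-of-the-money basket calls on $d$ Black--Scholes assets to relative accuracy in polynomial time.
We prove that the problem is NP-hard, already for equal weights and equal volatilities, when strike and volatility are part of the input.
Under the randomized exponential time hypothesis, it needs superpolynomial time even when strike and volatility are fixed and all pairwise correlations are small.
Under the same hypothesis, it needs time $\exp(c\log^2 d)$ at every fixed strike above the forward if the volatility may range over $[(\log d)^{-3},1]$.
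We match this exponent up to a factor $\log\log d$, counting real-number operations, by importance sampling with a drift that is generated by a random shallow feedforward network.
The sampler applies to discretely monitored Asian basket calls with arbitrary positive weights and arbitrary deterministic covariation, provided that the log-variances are bounded and the strike exceeds the forward.

\smallskip\noindent Keywords: basket options, Cameron--Martin space, exponential time hypothesis, feedforward neural networks, importance sampling, sums of lognormals

\smallskip\noindent Subjclass: 60G15, 65C05, 68Q17, 91G20, 91G60
\end{abstract}

\section{Introduction}\label{sec:intro}

A call on a basket is the standard example of a derivative that has to be priced by simulation.
In its simplest form, the price is
\begin{equation}\label{eq:price}
\price=\EE\Bigl[\Bigl(\frac1d\sum_{k=1}^d e^{X_k-\sigma^2/2}-K\Bigr)^+\Bigr],
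\qquad X\sim\mathcal N(0,\sigma^2\Gamma),
\end{equation}
where $\sigma$ is the common volatility, $\Gamma$ is a correlation matrix and $K$ is the strike.
Plain Monte Carlo attains a given absolute error with a number of samples that does not grow with $d$.
Out of the money, the price may be very small, and then only the relative error is informative.
To control it, plain Monte Carlo needs at least as many samples as it takes to see the option exercised.

Importance sampling is the usual remedy.
One adds a drift to the driving noise so that exercise becomes likely, and corrects by the likelihood ratio.
Arandjelovi\'c, Rheinl\"ander \& Shevchenko \cite{ARS} generate the drift by a feedforward neural network.
They prove that such drifts come arbitrarily close to the best deterministic drift, and they report variance reductions for Asian calls on baskets of up to $1{,}000$ assets with randomly drawn correlations.
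In their conclusion, they point to the effort of training in high dimension as a possible obstacle.
Their theorems say neither how much variance remains nor what it costs to remove it.

This leads to a question that does not depend on any architecture.
Is there a method whose training time, time per sample and relative variance are all polynomial in $d$, for every correlation matrix?
For basket puts, the payoff is a log-concave function of the Gaussian factors, and the theory of log-concave integration \cite{LV} is available.
For calls, we show that the answer is negative under standard hypotheses of complexity theory.
We also show that, at a fixed strike, the obstruction is much milder than exponential growth in $d$.
It suffices to keep the drifts of \cite{ARS} and to draw the network at random for each trajectory.

\subsection{Outline of the paper and main results}

Section~\ref{sec:setting} introduces the model.
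Section~\ref{sec:lower} contains the main result, Theorem~\ref{thm:hard}.
It concerns the price \eqref{eq:price} for matrices $\Gamma$ whose off-diagonal entries are bounded in modulus by an arbitrarily small fixed number.
If $\sigma$ and $K$ are part of the input, then approximating $\price$ within a factor $\exp(d^c)$ is NP-hard.
For every fixed $K>1$, the randomized exponential time hypothesis (ETH, see Appendix~\ref{ap:tools}) rules out an approximation within a factor $2$ in the running times below, where $\eta\in(0,1)$ is arbitrary.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Volatility & Impossible under ETH & Sufficient\\
\hline
$(\log d)^{-3}\le\sigma\le1$ & $\exp(c\log^2d)$ & $\exp(C\log^2d\,\log\log d)$, Corollary~\ref{cor:match}\\
$\sigma$ fixed & $\exp((\log d)^{4/3-\eta})$ & $\exp(C\log^2d)$, plain Monte Carlo\\
$\sigma^2\le\log d$ & $d^{O(1)}\exp((\log(1/\price))^{1-\eta})$ & $d^{O(1)}\exp(2\log(1/\price))$, plain Monte Carlo\\
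\hline
\end{tabular}
\end{center}
The second line covers, for instance, one-year options with strike $110\%$ on equally weighted assets with volatility $20\%$ and all correlations between $-1\%$ and $1\%$.
Corollary~\ref{cor:IS} states the consequence for trained importance samplers.
All lower bounds are worst-case statements about Turing machines.
The right-hand column counts real-number operations.

Section~\ref{sec:upper} constructs the sampler behind the first line.
Theorem~\ref{thm:sampler} treats Asian basket calls with $D$ pairs of assets and fixing dates, positive weights, bounded log-variances, and a strike of at least $e^\ell$ times the forward, where $\ell\in(0,1]$.
It gives an unbiased estimator with relative variance at most
\[
\exp\bigl(C\ell^{-1}\log^2(DR)\log R\bigr),
\]
where $R\ge2$ bounds the Cameron--Martin distance to the exercise region.
No condition is imposed on the correlations, or on the number and nondegeneracy of the most likely paths.
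The estimator has one scalar tuning parameter, which is handled by a grid search.

Section~\ref{sec:conclusion} lists what remains open.
Appendix~\ref{ap:tools} states the results that we quote, and Appendix~\ref{ap:proofs} contains the proofs.

\subsection{Related literature}

Deterministic drifts for option pricing are derived from large deviations by Glasserman, Heidelberger \& Shahabuddin \cite{GHS} and by Guasoni \& Robertson \cite{GR}.
Jourdain \& Lelong \cite{JL} minimize the empirical variance and test their method on basket calls.
A single drift can fail when the rare event occurs in several ways \cite{GW}, and mixtures of drifts are the classical response \cite{SB}.
For baskets, Bayer, Friz \& Laurence \cite{BFL} show that the most likely configuration need not be unique.
Recent refinements of the shift to the most likely point include \cite{LRSS,WKT}.

The closest algorithmic results concern the right tail of a sum of correlated lognormals.
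Asmussen, Blanchet, Juneja \& Rojas-Nandayapa \cite{ABJR} and Botev, Salomone \& MacKinlay \cite{BSM} give estimators that are efficient as the threshold tends to infinity while the covariance matrix is fixed.
Liu \& Xu \cite{LX} treat exponential integrals of Gaussian fields by tilting the field at one randomly chosen location.
These guarantees are not uniform over the covariance structure.
Our sampler chooses many locations, one after another, and its bound is uniform.

Hardness results in option pricing are known for path-dependent payoffs in the binomial model \cite{CJS} and for compound options \cite{BP}.
There the difficulty comes from the contract.
In \eqref{eq:price} the contract is as simple as possible, and the difficulty lies in $\Gamma$.
We are not aware of an earlier hardness result for this problem.

Several ingredients of our proofs have a history.
Encoding combinatorial problems as the maximization of a convex function is classical, see \cite{BGKL}.
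Reductions of size about $2^{\sqrt n}$, which turn ETH into quasi-polynomial lower bounds, appear for the $2\to4$ norm in \cite{BBHKSZ} and for free games in \cite{AIM}.
In Section~\ref{sec:upper} we use Lyapunov inequalities in the manner of Blanchet \& Glynn \cite{BG}, and auxiliary backward kernels as in Del Moral, Doucet \& Jasra \cite{DDJ}.
Our Lyapunov function was suggested by the logarithmic regret of the follow-the-leader rule on a ball \cite{HLGS}.

\begin{notation}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$-norm and $e_k$ for the $k$-th unit vector.
Logarithms are natural unless a base is shown, and $\EE[Z;E]$ stands for $\EE[Z\one_E]$.
The positive constants $c$ and $C$ may change from line to line.
A \emph{formula} is a Boolean formula in conjunctive normal form with three literals, not necessarily distinct, in each clause.
\end{notation}

\section{Basket options and Cameron--Martin drifts}\label{sec:setting}

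We use the framework of \cite[Section 2]{ARS}.
Let $M$ be an $\re^d$-valued continuous local martingale on $[0,u]$ with $M_0=0$ and deterministic covariation $[M]_t=\int_0^t\pi\,\mathrm d\mu$.
Let $\Lambda^2$ be the Hilbert space of deterministic integrands, with inner product $\langle f,g\rangle=\int_0^uf^\top\pi g\,\mathrm d\mu$ and norm $\|\cdot\|$.
The integrals $I(f)=\int_0^uf^\top\mathrm dM$ form a centered Gaussian family with covariance $\langle\cdot,\cdot\rangle$.
Each $f\in\Lambda^2$ defines a sampling measure by
\begin{equation}\label{eq:girsanov}
\mathrm d\PP_f=\exp\bigl(I(f)-\|f\|^2/2\bigr)\,\mathrm d\PP.
\end{equation}
Under $\PP_f$, the process $M$ acquires the Cameron--Martin drift $\int_0^\cdot\pi f\,\mathrm d\mu$.
The asset prices are $S^k_t=s^k(t)\exp(M^k_t-[M^k]_t/2)$, with positive deterministic forwards $s^k(t)$.

\begin{definition}\label{def:asian}
An \emph{Asian basket call} is given by $D$ pairs $(k_i,t_i)$ of an asset and a fixing date, weights $\alpha_i>0$ and a strike $K>0$.
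In units of the strike, its payoff is $F=(A-1)^+$, where
\[
A=\frac1K\sum_{i=1}^D\alpha_iS^{k_i}_{t_i}=\sum_{i=1}^Dw_i\,e^{I(\varphi_i)},
\qquad\varphi_i=e_{k_i}\one_{[0,t_i]},
\qquad w_i=\frac{\alpha_is^{k_i}(t_i)}{K}\,e^{-\|\varphi_i\|^2/2}.
\]
\end{definition}

Our lower bounds only need one fixing date, equal weights and a time-homogeneous model.

\begin{definition}
A \emph{standard basket} is a triple $(\Gamma,\sigma^2,K)$ of a $d\times d$ correlation matrix, a variance $\sigma^2>0$ and a strike $K>1$, all rational.
Its price $\price$ is given by \eqref{eq:price}.
It is \emph{$\rho$-correlated} if $\Gamma$ is positive definite and $|\Gamma_{kl}|\le\rho$ for all $k\ne l$.
\end{definition}

\begin{example}[One drift is not enough]\label{ex:two}
Let $d=2$ and $\Gamma_{12}=-1$.
The payoff $(e^{-\sigma^2/2}\cosh X_1-K)^+$ is invariant under $M\mapsto-M$.
The second moment of the importance sampling estimator under $\PP_f$ is therefore even in $f$.
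It is also convex, hence minimal at $f=0$.
By the Cauchy--Schwarz inequality, every deterministic drift then has a second moment of at least $\price^2\exp(c/\sigma^2)$, with $c=(\operatorname{arcosh}K)^2/2$.
This is the effect that \cite{ARS} observe for the straddle.
\end{example}

In this example, a coin flip between two drifts repairs the method.
The next section shows that, in general, no repair can be cheap.

\begin{convention}
An algorithm \emph{prices} a class of standard baskets \emph{within a factor} $Q\ge1$ if, on each member of the class, it returns a number in $[\price/Q,Q\price]$ with probability at least $2/3$.
In Section~\ref{sec:lower}, algorithms are probabilistic Turing machines, and every running time may be multiplied by a polynomial in the length of the input.
\end{convention}

\section{Limits of variance reduction}\label{sec:lower}

\begin{theorem}\label{thm:hard}
Fix a rational $\rho\in(0,1)$, and consider $\rho$-correlated standard baskets.
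\begin{enumerate}
\item There is $c>0$ such that it is NP-hard to approximate $\price$ within a factor $\exp(d^c)$ for baskets with $\sigma\le1$ and $K\in(1,2)$.
\end{enumerate}
Now assume ETH, and fix a rational strike $K>1$ and $\eta\in(0,1)$.
\begin{enumerate}[resume]
\item There is $c>0$ such that no algorithm with running time $\exp(c\log^2d)$ prices the baskets with $(\log d)^{-3}\le\sigma\le1$ within a factor $\exp(c\log^2d)$.
\item For each fixed rational $\sigma^2>0$, no algorithm with running time $\exp((\log d)^{4/3-\eta})$ prices the baskets with volatility $\sigma$ within a factor $\exp((\log d)^{4/3-\eta})$.
\item No algorithm with running time $\exp((\log(1/\price))^{1-\eta})$ prices the baskets with $\sigma^2\le\log d$ within a factor $2$.
\end{enumerate}
All four statements remain true if only baskets with sufficiently large $d$ are considered.
\end{theorem}

The theorem makes no assumption on how an algorithm works.
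It therefore covers deterministic and adapted drifts, networks of any depth, mixtures, stratification and control variates.

\begin{corollary}\label{cor:IS}
Assume ETH, and fix rational $\rho\in(0,1)$, $K>1$ and $\sigma^2>0$.
There is no method with the following properties on all $\rho$-correlated standard baskets with these parameters:
after a training phase of polynomial length, which succeeds with probability at least $0.9$, it generates in polynomial time independent copies of an estimator $Y$ with
\[
|\EE[Y]-\price|\le\price/10
\qquad\text{and}\qquad
\operatorname{Var}(Y)\le d^{O(1)}\,\price^2.
\]
\end{corollary}

\begin{remark}[Plain Monte Carlo]\label{rem:plain}
The payoff in \eqref{eq:price} has a second moment of at most $e^{\sigma^2}$, so that $O(e^{\sigma^2}\price^{-2})$ samples give the price within a factor $2$.
Hence the exponent $1-\eta$ in (d) cannot be replaced by $1+\eta$.
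For fixed $\sigma$ and $K$, the event that the first asset alone exceeds $2Kd$ shows that $\price\ge\exp(-C\log^2d)$ for $d\ge2$.
Hence the exponent $4/3$ in (c) cannot be raised above $2$.
\end{remark}

\subsection{Encoding a formula in a correlation matrix}

The construction starts from the identity
\[
2^{-m}\sum_{b\in\{\pm1\}^m}e^{b^\top y}=e^{\mathcal L(y)},
\qquad\mathcal L(y)\coloneqq\sum_{j=1}^m\log\cosh y_j .
\]
The left-hand side is a basket of $2^m$ assets driven by $m$ factors.
Since $\log\cosh y_j$ is strictly concave as a function of $y_j^2$, the basket is largest on a sphere where all $|y_j|$ are equal.
If the factors are confined to a subspace $W$, then the cheapest way to reach the strike depends on whether $W$ contains a vector of signs.
The next lemma makes this quantitative.
We call a formula with $n$ clauses \emph{$\delta$-unsatisfiable} if every assignment violates at least $\delta n$ of them.

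\begin{lemma}\label{lem:subspace}
From a formula with $n$ clauses one can compute in polynomial time a subspace $W\subset\re^m$, $m=6n$, and its rational orthogonal projection $\Pi$, such that the following holds for all $t,\delta\in(0,1]$ and $g=\delta t^2/1500$.
\begin{enumerate}
\item If the formula is satisfiable, then some $y_*\in W$ has $|y_*|^2=mt^2$ and $\mathcal L(y_*)=m\log\cosh t$.
\item If the formula is $\delta$-unsatisfiable, then every $y\in W$ with $|y|^2\le(1+g)mt^2$ satisfies
\[
\mathcal L(y)\le m\log\cosh t-gmt^2/2.
\]
\end{enumerate}
\end{lemma}

A basket with $2^m$ assets is too large to be of use.
On the relevant ball, however, the cube $\{\pm1\}^m$ can be replaced by a small-bias set with $\exp(O(tm+\log m))$ elements.
We then split each asset into a group of assets with independent idiosyncratic noise, which raises the volatility to a prescribed level.
Finally we add uncorrelated assets, which moves the strike to a prescribed level.

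\begin{proposition}\label{prop:reduction}
Fix a rational $\rho\in(0,1)$.
Either fix a rational strike $K>1$, or leave the strike free.
Let a formula with $n$ clauses be given, where $m=6n$ is sufficiently large, and let $\delta\in[1/n,1]$ and $t\in[1/m,1]$ be reciprocals of integers.
Put
\begin{equation}\label{eq:parameters}
g=\frac{\delta t^2}{1500},\qquad
s^2=\frac{gt^2}{12\lceil\log_2m\rceil},\qquad
r^2=\frac{mt^2}{s^2}=\frac{12m\lceil\log_2m\rceil}{g}.
\end{equation}
Let $\sigma^2\in[s^2m/\rho,\,m]$ be a rational of length polynomial in $m$.
If $K$ is fixed, assume that $K\le\exp(mt^2/3)$.

Then one can compute, deterministically and in time polynomial in $d+m$, a $\rho$-correlated standard basket with volatility $\sigma$ and
\[
\sigma r\le\log d\le C(\sigma r+\log m).
\]
Its strike is $K$ if the strike was fixed, and lies in $(1,\exp(mt^2/2)]$ otherwise.
Moreover:
\begin{enumerate}
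\item if the formula is satisfiable, then $\price\ge\exp(-r^2/2-m)$;
\item if the formula is $\delta$-unsatisfiable, then $\price\le\exp(-r^2/2-4m)$.
\end{enumerate}
The constant $C$ and the threshold for $m$ depend only on $\rho$ and on the fixed strike, if any.
\end{proposition}

The four parts of Theorem~\ref{thm:hard} correspond to $t$ of order $m^{-1}$, $m^{-1/2}$, $m^{-1/4}$ and $m^{-\eta/4}$.

\section{Importance sampling with random feedforward networks}\label{sec:upper}

We return to the Asian basket calls of Definition~\ref{def:asian}.

\begin{assumption}\label{ass:otm}
There are $\ell\in(0,1]$ and $\bar\sigma>0$ such that $\EE[A]\le e^{-\ell}$ and $0<\max_i\|\varphi_i\|\le\bar\sigma$.
\end{assumption}

Along the Cameron--Martin path generated by $z\in\Lambda^2$, the basket has the value $\Psi(z)=\sum_iw_ie^{\langle\varphi_i,z\rangle}$.
Note that $\Psi(0)\le\EE[A]\le e^{-\ell}$.
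The distance to the exercise region is
\begin{equation}\label{eq:rstar}
r_*\coloneqq\min\{\|z\|:\Psi(z)\ge1\}\le\min_{i:\,\varphi_i\ne0}\frac{\log(1/w_i)}{\|\varphi_i\|}.
\end{equation}
We fix any $R\ge\max(2,r_*)$, which can be read off from the right-hand side, and set
\[
L=12+\log(DR^2),\qquad\kappa=16L^2/\ell,\qquad G=3De^\kappa/\ell.
\]
For $x\in\Lambda^2$ and integers $j\ge0$, let
\[
U_0(x)=e^{\|x\|}\bigl(1+\|x\|/\kappa\bigr)^{-\kappa},
\qquad U(x,j)=U_0(x)+Ge^{\ell j/2}.
\]

\begin{definition}[The sampler]\label{def:sampler}
Let $r\in[0,R]$, and start from $f_0=0$.
Given $f_j$, draw an index $i$ with probability
\[
\frac{w_i\,U\bigl(r(f_j+\varphi_i),j+1\bigr)}{Z_j},
\qquad Z_j=\sum_{i=1}^Dw_i\,U\bigl(r(f_j+\varphi_i),j+1\bigr),
\]
and put $f_{j+1}=f_j+\varphi_i$.
Stop at the first $\nu\ge1$ for which $\|f_\nu\|\ge r$ or $\nu=\lceil2R^2/\ell\rceil$.
Then simulate the assets under $\PP_{f_\nu}$, and return
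\[
Y_r=\frac{(A-1)^+}{A^\nu}\;e^{\|f_\nu\|^2/2}\prod_{j=0}^{\nu-1}\frac{Z_j}{U(rf_{j+1},j+1)}.
\]
\end{definition}

\begin{remark}
With the activation function $\psi=\one_{[0,\infty)}$, we have $\varphi_i(t)=e_{k_i}\psi(t_i-t)$.
Thus $f_\nu$ is a feedforward network with one hidden layer and time as its input, that is, an element of the class $\mathcal{NN}^d_{1,\infty}(\psi)$ of \cite{ARS}.
Each step adds one neuron, and favors neurons that are aligned with those already drawn.
\end{remark}

The variance is controlled by the following Lyapunov inequality.
It is here that the square of $\log D$ appears.
Inside the ball of radius $r_*$, no single term of the basket can exceed the strike, and this limits the curvature that each term can contribute.

\begin{lemma}\label{lem:lyapunov}
Let Assumption~\ref{ass:otm} hold and let $0\le r\le r_*$.
Then, for all $j\ge0$ and $\|x\|\le R^2$,
\[
\sum_{i=1}^Dw_i\,U(x+r\varphi_i,j+1)\le U(x,j).
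\]
\end{lemma}

By an \emph{operation} we mean an arithmetic operation or a comparison of real numbers, an evaluation of $\exp$, $\log$ or a square root, or a draw of a uniform or a standard normal random variable.

\begin{theorem}\label{thm:sampler}
Let Assumption~\ref{ass:otm} hold and let $R\ge\max(2,r_*)$.
There is a constant $C$, which depends only on $\bar\sigma$, such that the following holds with
\[
\Theta=\exp\bigl(C\ell^{-1}\log^2(DR)\log R\bigr).
\]
\begin{enumerate}
\item For every $r\in[0,R]$, we have $\EE[Y_r]=\EE_\PP[F]$.
\item If $r_*^2-1\le r^2\le r_*^2$, then $0\le Y_r\le\Theta\,\EE_\PP[F]$. In particular, the relative variance of $Y_r$ is at most $\Theta$.
\item Let $\varepsilon\in(0,1)$. Given $(w_i)$, the covariances $\langle\varphi_i,\varphi_j\rangle$, $\ell$, $\bar\sigma$ and $R$, but not $r_*$, one can compute with $\varepsilon^{-2}\Theta$ operations a number that lies between $(1-\varepsilon)\EE_\PP[F]$ and $\EE_\PP[F]$ with probability at least $3/4$.
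\end{enumerate}
\end{theorem}

For a standard basket with $\sigma\le1$, we have $D=d$ and $w_i=e^{-\sigma^2/2}/(Kd)$.
We may take $\ell=\min(1,\log K)$ and, by \eqref{eq:rstar}, $R=2+(1+\log(Kd))/\sigma$.
This gives the following counterpart to Theorem~\ref{thm:hard}(b).

\begin{corollary}\label{cor:match}
Fix $K>1$ and $a>0$, and let $d\ge3$.
With probability at least $3/4$, the price of a standard basket with strike $K$ and any correlation matrix can be computed to relative accuracy $\varepsilon$ with
\begin{enumerate}
\item $\varepsilon^{-2}\exp(C\log^2d\,\log\log d)$ operations if $(\log d)^{-a}\le\sigma\le1$;
\item $\varepsilon^{-2}\exp(C\log^3d)$ operations if $d^{-a}\le\sigma\le1$.
\end{enumerate}
Here $C$ depends only on $K$ and $a$.
\end{corollary}

\begin{remark}
For fixed $\sigma$, Corollary~\ref{cor:match} does not improve on Remark~\ref{rem:plain}.
The gain is in the dependence on $\sigma$, or equivalently on the maturity.
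In Example~\ref{ex:two}, the relative variance $\exp(c/\sigma^2)$ is replaced by $\exp(C\log^3(2/\sigma))$.
The NP-hard instances of Theorem~\ref{thm:hard}(a) do not conflict with Theorem~\ref{thm:sampler}, because their log-moneyness $\ell$ is polynomially small.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Universal approximation shows that a network can represent a nearly optimal deterministic drift.
For basket calls, we have shown that there is a separate, computational obstacle, which under ETH no choice of architecture or training method removes.
It is present at fixed strike and volatility, and at arbitrarily small pairwise correlations.
At a fixed strike above the forward, and for volatilities in $[(\log d)^{-3},1]$, the logarithm of the cost lies between $c\log^2d$ and $C\log^2d\,\log\log d$.
The upper bound is attained by Cameron--Martin drifts that are generated by random shallow networks.

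Our results have limits.
The hard matrices are specially constructed and their prices are superpolynomially small, so there is no conflict with the experiments of \cite{ARS}, which use random matrices and moderate exercise probabilities.
The constants in Section~\ref{sec:upper} were chosen for the proof and are too large for practical use, and we have not carried out a rounding error analysis of the sampler.

\subsection{Outlook on further research}

At fixed volatility, the exponent of $\log d$ lies between $4/3$ and $2$, and we do not know its value.
Our construction uses correlations of both signs, so the case of nonnegative correlations is open.
The lower bounds concern one fixing date and the upper bound finitely many, which leaves out continuous averaging.
Finally, the sampler relies on the basket being a sum of exponentials of Wiener integrals.
An extension to stochastic volatility would need a replacement for this structure.

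\appendix

\section{Results from the literature}\label{ap:tools}

By \emph{ETH} we mean the randomized exponential time hypothesis: there is $c>0$ such that no probabilistic algorithm with error probability at most $1/3$ decides the satisfiability of formulas with $v$ variables in time $2^{cv}$, up to polynomial factors.

\begin{theorem}[Sparsification, \cite{IPZ}]\label{thm:sparse}
Under ETH, there is $c_0>0$ such that no probabilistic algorithm with error probability at most $1/3$ decides the satisfiability of formulas with $n$ clauses in time $O(2^{c_0n})$.
\end{theorem}

\begin{theorem}[Quasi-linear PCP theorem, \cite{Dinur}, building on \cite{BSS}]\label{thm:pcp}
There are $\delta_0>0$ and a polynomial-time map from formulas with $n_0$ clauses to formulas with $n\le n_0(\log n_0)^{O(1)}$ clauses, which sends satisfiable formulas to satisfiable ones and unsatisfiable formulas to $\delta_0$-unsatisfiable ones.
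\end{theorem}

We may assume that $1/\delta_0$ is an integer and, by repeating all clauses equally often, that $n\ge n_0$.

\begin{theorem}[Small-bias sets, \cite{NN,AGHP}]\label{thm:bias}
Given $m$ and $\beta\in(0,1)$, one can compute in time polynomial in $m/\beta$ a multiset $\mathcal B\subset\{\pm1\}^m$ of size $O((m/\beta)^2)$ such that, for every nonempty $S\subset\{1,\dots,m\}$, the average of $\prod_{j\in S}b_j$ over $b\in\mathcal B$ has modulus at most $\beta$.
\end{theorem}

\begin{theorem}[Moment inequality, {\cite[Theorem 2.1]{Rio}}]\label{thm:rio}
If $q\ge2$ and $\zeta_1,\dots,\zeta_N\in L^q$ are independent, centered and identically distributed, then
$\|N^{-1}\sum_k\zeta_k\|_{L^q}\le\sqrt{(q-1)/N}\,\|\zeta_1\|_{L^q}$.
\end{theorem}

\section{Proofs}\label{ap:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
Introduce a real parameter $x_k$ for each Boolean variable, a parameter $u_c$ for each clause, and one more parameter $z$.
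Represent a positive literal by $x_k$ and a negative literal by $-x_k$.
To a clause $c$ with literals $l_1,l_2,l_3$ assign the six coordinates
\[
\bigl(l_1,\ l_2,\ l_3,\ z,\ u_c,\ z-l_1-l_2-l_3-u_c\bigr).
\]
This defines an integer linear map into $\re^m$.
Let $W$ be its image.
The projection $\Pi$ is rational and can be computed by Gaussian elimination.

(a) Take a satisfying assignment, coded by $x_k=\pm1$, and $z=1$.
In each clause, $z-l_1-l_2-l_3$ lies in $\{2,0,-2\}$ and is therefore a sum of two signs.
Hence $W$ contains a vector of signs, and $t$ times this vector serves as $y_*$.

(b) Let $y\in W$.
Since $\mathcal L$ is even, we may assume that $z\ge0$.
Declare the $k$-th variable true if $x_k\ge0$.
In a violated clause, $l_1,l_2,l_3\le0$.
Suppose that all six coordinates of this clause had modulus in $(3t/4,5t/4)$.
Then $z-l_1-l_2-l_3>3t$.
But this number is the sum of the last two coordinates, which is less than $5t/2$.
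It follows that at least $\delta n$ coordinates satisfy $\bigl||y_j|-t\bigr|\ge t/4$, and hence $|y_j^2-t^2|\ge7t^2/16$.

By the product formula for $\cosh$,
\[
\chi(v)\coloneqq\log\cosh\sqrt v=\sum_{k\ge1}\log\Bigl(1+\frac{v}{(k-\frac12)^2\pi^2}\Bigr).
\]
Thus $\chi$ is concave on $[0,\infty)$, $0<\chi'\le1/2$, and $\chi''\le-(\pi^2/4+2)^{-2}\le-1/20$ on $[0,2]$.
The gap between $\chi$ and its tangent at $t^2$ increases with the distance from $t^2$ on either side.
At distance $7t^2/16$ it is at least $\frac1{40}(7t^2/16)^2\ge t^4/250$.
Summing over the coordinates,
\[
\mathcal L(y)\le m\chi(t^2)+\chi'(t^2)\bigl(|y|^2-mt^2\bigr)-\frac{\delta nt^4}{250}
\le m\chi(t^2)+\frac{gmt^2}2-gmt^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Put $\mathcal L_0=m\log\cosh t$, $\Delta=gmt^2/2$ and $\epsilon=\min(\Delta,1)/16$.
By \eqref{eq:parameters}, the numbers $r$, $1/\sigma$ and $1/\epsilon$ are bounded by a fixed power of $m$.
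For large $m$ we also have
\begin{equation}\label{eq:relations}
\frac8g\le m^4,\qquad\frac{s^2m}2\le\frac\Delta8,\qquad\frac{s^2}t\le\frac g8,\qquad tm=s\sqrt m\,r\le\sigma r,\qquad\sigma^2\le m\le r^2.
\end{equation}

\emph{Step 1: the core basket.}
Let $W$ and $\Pi$ be as in Lemma~\ref{lem:subspace}, and let $Y\sim\mathcal N(0,s^2\Pi)$.
Apply Theorem~\ref{thm:bias} with a rational $\beta$ between $\epsilon e^{-2tm}/8$ and $\epsilon e^{-2tm}/2$.
The size $d_0$ of $\mathcal B$ satisfies $\log d_0=O(tm+\log m)$.
Put $v_b=s^2b^\top\Pi b\in[0,s^2m]$ and
\[
A_0(y)=\frac1{d_0}\sum_{b\in\mathcal B}e^{b^\top y-v_b/2}.
\]
Expanding $e^{b^\top y}=e^{\mathcal L(y)}\prod_j(1+b_j\tanh y_j)$ gives
\[
\Bigl|e^{-\mathcal L(y)}\frac1{d_0}\sum_{b\in\mathcal B}e^{b^\top y}-1\Bigr|\le\beta\prod_j(1+|y_j|)\le\beta e^{|y|_1}.
\]
If $|y|^2\le2mt^2$, then $|y|_1\le2tm$ and the right-hand side is at most $\epsilon/2$.
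Together with \eqref{eq:relations}, this yields
\begin{equation}\label{eq:core}
\mathcal L(y)-\Delta/8-\epsilon\le\log A_0(y)\le\mathcal L(y)+\epsilon,\qquad|y|^2\le2mt^2.
\end{equation}

Compute an integer multiple $K_0$ of $1/\lceil4/\epsilon\rceil$ with $|\log K_0-(\mathcal L_0-\Delta/2)|\le\epsilon$.
By concavity of $\chi$, we have $0.43\,mt^2\le\mathcal L_0\le mt^2/2$.
Hence $mt^2/3\le\log K_0\le mt^2/2$.
By Lemma~\ref{lem:subspace}, \eqref{eq:core} and $\Delta\ge16\epsilon$, we obtain in the satisfiable case
\begin{equation}\label{eq:yes}
A_0(y_*)\ge K_0e^{4\epsilon}\ge(1+4\epsilon)K_0,
\end{equation}
and in the $\delta$-unsatisfiable case
\begin{equation}\label{eq:no}
A_0(y)\le K_0e^{-4\epsilon}\le(1-3\epsilon)K_0\qquad\text{for all }y\in W\text{ with }|y|^2\le(1+g)mt^2.
\end{equation}

\emph{Step 2: the standard basket.}
If the strike is free, put $K=K_0$.
In both cases $1<K\le K_0$.
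Write
\[
\theta=\frac{K-1}{K_0-1}=\frac{\theta_1}{\theta_2}\in(0,1]
\]
in lowest terms, so that $K=1-\theta+\theta K_0$ and $\log\theta_2=O(tm+\log m)$.
Put $\omega=\epsilon\theta K_0/K$.
Since $\theta K_0=K-1+\theta$, we have $\omega=\epsilon$ if the strike is free, and $\epsilon(K-1)/K\le\omega\le\epsilon$ if it is fixed.
Let $q=4r/\sigma\ge4$, and choose an integer $N_0$ between $4q\omega^{-2}e^{8\sigma r}$ and four times this number.

For each $b\in\mathcal B$, counted with multiplicity, create a group of $\theta_1N_0$ assets with loading $b$.
If $\theta<1$, add one group of $(\theta_2-\theta_1)d_0N_0$ assets with loading $b=0$ and $v_0=0$.
An asset $k$ with loading $b$ has
\[
X_k=b^\top Y+\sqrt{\sigma^2-v_b}\;\xi_k,
\]
where the $\xi_k$ are standard normal and independent of each other and of $Y$.

Each $X_k$ has variance $\sigma^2$.
The covariance of two different assets is a rational number $s^2b^\top\Pi b'$ of modulus at most $s^2m\le\rho\sigma^2$.
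The covariance matrix is positive definite, because $\sigma^2-v_b\ge(1-\rho)\sigma^2$.
We have thus defined a $\rho$-correlated standard basket with $d=\theta_2d_0N_0$ assets.
The bounds on $\log d$ follow from $tm\le\sigma r$, and all data can be computed in time polynomial in $d+m$.

\emph{Step 3: the idiosyncratic noise.}
For a group with loading $b$, let $\Xi_b$ be the average of $\exp(\sqrt{\sigma^2-v_b}\,\xi_k-(\sigma^2-v_b)/2)$ over its members, and put $\Xi_0=1$ if $\theta=1$.
The value of the basket is
\[
\bar S=(1-\theta)\Xi_0+\frac\theta{d_0}\sum_{b\in\mathcal B}e^{b^\top Y-v_b/2}\,\Xi_b .
\]
Each group has at least $N_0$ members, and $8\sigma r=2q\sigma^2$.
By Theorem~\ref{thm:rio},
\[
\|\Xi_b-1\|_{L^q}\le2\sqrt{q/N_0}\;e^{q\sigma^2/2}\le\omega e^{-q\sigma^2/2}.
\]
Let $E$ be the event that $|\Xi_b-1|\le\omega$ for all groups.
It is independent of $Y$.
By Markov's inequality, and since $\log d_0=O(m)$ and $r^2\ge m\log m$,
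\begin{equation}\label{eq:bad}
\PP(E^{\mathrm c})\le(d_0+1)e^{-q^2\sigma^2/2}=(d_0+1)e^{-8r^2}\le e^{-7r^2}.
\end{equation}
On $E$, the ratio of $\bar S$ to $\EE[\bar S\,|\,Y]=1-\theta+\theta A_0(Y)$ lies in $[1-\omega,1+\omega]$.

\emph{Step 4: the satisfiable case.}
Since $A_0$ is convex, there is a closed half-space of $W$ which contains $y_*$ and on which $A_0\ge A_0(y_*)$.
As $|y_*|/s=r$, the probability that $Y$ lies in this half-space is at least the standard normal tail at $r$, which is at least $e^{-r^2/2}/(6r)$.
If this happens and $E$ occurs, then \eqref{eq:yes} gives $\bar S\ge K(1+4\omega)(1-\omega)\ge K+\omega$.
Hence, for large $m$,
\[
\price\ge\frac{\omega}{12r}\,e^{-r^2/2}\ge e^{-r^2/2-m}.
\]

\emph{Step 5: the $\delta$-unsatisfiable case.}
The variable $Q=|Y|^2/s^2$ is chi-squared with at most $m$ degrees of freedom.
If $Q\le(1+g)r^2$ and $E$ occurs, then \eqref{eq:no} gives $\bar S\le K(1-3\omega)(1+\omega)\le K$.
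Therefore
\[
\price\le\EE[\bar S;E^{\mathrm c}]+\EE\bigl[\bar S;Q>(1+g)r^2\bigr].
\]
Since $\|\bar S\|_{L^2}\le e^{\sigma^2/2}\le e^{r^2/2}$, the first term is at most $e^{-3r^2}$ by \eqref{eq:bad}.
For the second term, note that
\[
\EE[\bar S\,|\,Y]\le e^{\sqrt m\,|Y|}\le\exp\Bigl(\frac{tm}2+\frac{s^2Q}{2t}\Bigr)\le\exp\Bigl(\frac m2+\frac{gQ}{16}\Bigr).
\]
We bound the indicator of $\{Q>(1+g)r^2\}$ by $\exp\bigl(\frac12(1-\frac g4)(Q-(1+g)r^2)\bigr)$.
We then use $(1-\frac g4)(1+g)\ge1+\frac g2$ and $\EE\exp\bigl(\frac12(1-\frac g8)Q\bigr)\le(8/g)^{m/2}$.
By \eqref{eq:parameters} and \eqref{eq:relations}, the second term is at most
\[
\exp\Bigl(\frac m2-\frac{r^2}2-\frac{gr^2}4\Bigr)\Bigl(\frac8g\Bigr)^{m/2}
\le\exp\Bigl(-\frac{r^2}2+\frac m2-3m\log m+2m\log m\Bigr).
\]
For large $m$, the sum of the two terms is at most $e^{-r^2/2-4m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
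Consider a basket from Proposition~\ref{prop:reduction}.
An approximation of $\price$ within a factor $e^m$ is at least $e^{-r^2/2-2m}$ in the satisfiable case, and at most $e^{-r^2/2-3m}$ in the $\delta$-unsatisfiable case.
It therefore distinguishes the two cases.
It remains to choose the parameters.
In each of the four choices, $d\to\infty$ as $m\to\infty$, because $d\ge N_0\ge q=4r/\sigma\ge4r/\sqrt m$.
This gives the last assertion of the theorem.

(a) Every unsatisfiable formula is $(1/n)$-unsatisfiable.
Take $\delta=1/n$, $t=1/m$ and $\sigma^2=s^2m/\rho$, and leave the strike free.
For large $m$ we have $\sigma\le1$ and $K\le e^{1/(2m)}<2$.
Moreover, $\sigma r=tm/\sqrt\rho$ is constant, so that $d\le m^C$.
The reduction thus runs in polynomial time, and $\exp(d^{1/C})\le e^m$.

(b) Take $\delta=1/n$, $t=1/\lfloor\sqrt{m/(1+3\log K)}\rfloor$ and $\sigma^2=s^2m/\rho$.
Then $K\le\exp(mt^2/3)$.
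The quantities $\sigma r=tm/\sqrt\rho$ and $\log d$ are of order $\sqrt m$, and $\sigma^2$ is of order $m^{-2}/\log m$.
Hence $(\log d)^{-3}\le\sigma\le1$ for large $m$.
If $c$ is small enough, then $\exp(c\log^2d)\le\min(e^m,2^{c_0n/2})$, while all polynomial factors are $\exp(O(\sqrt n))$.
An algorithm as in (b) would therefore contradict Theorem~\ref{thm:sparse}.

(c) Given a formula with $n_0$ clauses, first apply Theorem~\ref{thm:pcp}, so that $m\le n_0(\log n_0)^{O(1)}$.
Take $\delta=\delta_0$, $t=1/\lceil m^{1/4}\rceil$ and the given $\sigma$.
This is admissible for large $m$, because $s^2m=O(1/\log m)$ and $mt^2\to\infty$.
Now $r^2=O(m^{3/2}\log m)$, and thus $\log d=O(m^{3/4}\sqrt{\log m})$.
Both $\log d$ and $(\log d)^{4/3-\eta}$ are therefore $o(n_0)$.
An algorithm as in (c) would decide satisfiability in time $2^{o(n_0)}$, which contradicts Theorem~\ref{thm:sparse}.

(d) Apply Theorem~\ref{thm:pcp} again, and take $\delta=\delta_0$, $t=1/\lceil m^{\eta/4}\rceil$ and $\sigma^2=s^2m/\rho$.
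This is admissible for large $m$, and
\[
\sigma^2\le\sigma r\le\log d=O(m^{1-\eta/4}),\qquad r^2=O(m^{1+\eta/2}\log m).
\]
In the satisfiable case, $\log(1/\price)\le r^2/2+m\le2r^2$.
Since $(1+\eta/2)(1-\eta)<1$, an algorithm as in (d) then halts within a known time bound of the form $2^{o(n_0)}$.
Run the algorithm for this long.
If it has not halted, answer ``unsatisfiable''; otherwise decide according to its output.
The answer is correct with probability at least $2/3$ in both cases, which contradicts Theorem~\ref{thm:sparse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:IS}]
Suppose that $\operatorname{Var}(Y)\le d^a\price^2$ after successful training, where $a$ is an integer.
By Chebyshev's inequality, the average of $100d^a$ copies deviates from $\EE[Y]$ by more than $0.4\,\price$ with probability at most $1/16$.
This prices the baskets within a factor $2$ in polynomial time, with probability at least $0.9\cdot15/16>2/3$.
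It contradicts Theorem~\ref{thm:hard}(c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyapunov}]
Write $b_i=r\varphi_i$ and $E_i=\log(1/w_i)$.
Since $r\le r_*$,
\begin{equation}\label{eq:ball}
\sum_iw_ie^{\langle b_i,v\rangle}\le1\quad\text{for all }\|v\|\le1,
\qquad\text{and in particular}\qquad\|b_i\|\le E_i .
\end{equation}
Let $y=\|x\|\le R^2$.
We claim that
\begin{equation}\label{eq:super}
\sum_iw_iU_0(x+b_i)\le U_0(x)\qquad\text{if }y\ge\kappa.
\end{equation}
If $y<\kappa$, then the left-hand side is at most $\sum_iw_ie^{y+\|b_i\|}\le De^\kappa$.
On the other hand, $\sum_iw_i\le e^{-\ell}$ and $1-e^{-\ell/2}\ge\ell/3$ give
\[
\sum_iw_iGe^{\ell(j+1)/2}\le Ge^{\ell j/2}-G\ell/3=Ge^{\ell j/2}-De^\kappa .
\]
The lemma therefore follows from \eqref{eq:super}.

To prove \eqref{eq:super}, put $X=\kappa+y\in[2\kappa,2y]$ and $\gamma=\kappa/X\le1/2$, as well as
\[
h_i=\langle b_i,x\rangle/y,\qquad p_i=w_ie^{h_i},\qquad\delta_i=\|x+b_i\|-y .
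\]
By \eqref{eq:ball}, $\sum_ip_i\le1$ and $|\delta_i|\le\|b_i\|\le E_i$.
Squaring $\|x+b_i\|=y+\delta_i$ gives
\begin{equation}\label{eq:curvature}
\delta_i-h_i=\frac{\|b_i\|^2-\delta_i^2}{2y}\le\frac{\|b_i\|^2-\delta_i^2}{X}.
\end{equation}
We have to show that $\sum_iT_i\le1$, where
\[
T_i=\frac{w_iU_0(x+b_i)}{U_0(x)}=w_ie^{\phi(\delta_i)},\qquad\phi(\delta)=\delta-\kappa\log(1+\delta/X).
\]
The function $\phi$ is nondecreasing on $[-y,\infty)$ and vanishes at $0$.
Hence $\phi(\delta_i)\le\max(\delta_i,0)$.
We call $i$ \emph{mild} if $E_i\le2L$, and \emph{steep} otherwise.
Let $p$ be the sum of $p_i$ over the steep indices.

\emph{Mild indices.}
Here $|\delta_i|\le\|b_i\|\le2L\le X/2$.
Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and then \eqref{eq:curvature},
\[
\phi(\delta_i)\le(1-\gamma)\delta_i+\frac{\gamma\delta_i^2}X\le(1-\gamma)h_i+\frac{4L^2}X=(1-\gamma)h_i+\frac{\gamma\ell}4 .
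\]
By H\"older's inequality and concavity,
\begin{equation}\label{eq:mild}
\sum_{\text{mild}}T_i\le e^{\gamma\ell/4}\sum_{\text{mild}}w_i^\gamma p_i^{1-\gamma}
\le e^{-3\gamma\ell/4}(1-p)^{1-\gamma}\le e^{-3\gamma\ell/4}\bigl(1-(1-\gamma)p\bigr).
\end{equation}

\emph{Steep indices.}
If $\delta_i\le E_i-L$, then $T_i\le e^{-L}$.
If $\delta_i>X$, then $T_i\le2^{-\kappa}\le e^{-L}$.
In the remaining case, $E_i-L<\delta_i\le X$.
Then $\delta_i>E_i/2>L$, so that $\|b_i\|-\delta_i<L$ and $\|b_i\|+\delta_i<3\delta_i$.
By \eqref{eq:curvature} and $\log(1+v)\ge v/2$ on $[0,1]$,
\[
\phi(\delta_i)\le h_i+\Bigl(3L-\frac\kappa2\Bigr)\frac{\delta_i}X\le h_i-\frac{\gamma\delta_i}4\le h_i-3\gamma,
\]
where we used $\kappa\ge12L$ and $\delta_i>L\ge12$.
Since $1-\gamma\ge e^{-2\gamma}$ and $\ell\le1$, we get $T_i\le(1-\gamma)e^{-3\gamma\ell/4}p_i$.

Adding these bounds to \eqref{eq:mild}, we find
\[
\sum_iT_i\le e^{-3\gamma\ell/4}+De^{-L}\le1-\frac{\gamma\ell}2+\frac1{R^2}.
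\]
Finally, $\gamma\ell/2=8L^2/X\ge4L^2/R^2$, which proves \eqref{eq:super}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
(a) Let $\mathcal T$ be the finite set of index sequences $(i_1,\dots,i_\nu)$ at which the sampler stops.
Such a sequence is drawn with probability $\prod_{j=1}^\nu w_{i_j}U(rf_j,j)/Z_{j-1}$.
By \eqref{eq:girsanov},
\[
\EE[Y_r]=\sum_{\mathcal T}\Bigl(\prod_{j=1}^\nu w_{i_j}\Bigr)e^{\|f_\nu\|^2/2}\,\EE_{\PP_{f_\nu}}\bigl[FA^{-\nu}\bigr]
=\EE_\PP\Bigl[F\sum_{\mathcal T}\prod_{j=1}^\nu\frac{w_{i_j}e^{I(\varphi_{i_j})}}A\Bigr].
\]
For each outcome, $(w_ie^{I(\varphi_i)}/A)_i$ is a probability vector.
The inner sum is the probability that independent draws from this vector are eventually stopped by the rule of Definition~\ref{def:sampler}.
It equals one.

(b) Let $r\le r_*$.
For $j<\nu$ we have $\|rf_j\|\le r^2\le R^2$, and Lemma~\ref{lem:lyapunov} gives $Z_j\le U(rf_j,j)$.
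The product in $Y_r$ therefore telescopes.
As $\nu\ge1$, we also have $(A-1)^+\le A^\nu$.
Thus
\[
Y_r\le(1+G)\,\frac{e^{\|f_\nu\|^2/2}}{U(rf_\nu,\nu)}.
\]
If $\|f_\nu\|<r$, then $\nu\ge2R^2/\ell$ and $U(rf_\nu,\nu)\ge e^{r^2}$, so that the fraction is at most $e^{-r^2/2}$.
Otherwise $r\le\|f_\nu\|\le r+\bar\sigma$.
In this case we use $U\ge U_0$ and $\|f_\nu\|^2/2-r\|f_\nu\|\le(\bar\sigma^2-r^2)/2$.
In both cases,
\begin{equation}\label{eq:bound}
Y_r\le Be^{-r^2/2},\qquad B\coloneqq(1+G)\,e^{\bar\sigma^2/2}\,(1+R^2+R\bar\sigma)^\kappa .
\end{equation}

Next we bound the price from below.
Let $z_*$ attain the minimum in \eqref{eq:rstar}.
It exists because $\Psi$ depends only on the projection onto the span of the $\varphi_i$.
Then $\Psi(z_*)=1$, and $z_*$ maximizes $\Psi$ over the ball of radius $r_*>0$.
Hence the numbers $p_i^*=w_ie^{\langle\varphi_i,z_*\rangle}$ sum to one, and $\sum_ip_i^*\varphi_i=\lambda z_*/r_*$ for some $\lambda\ge0$.
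Jensen's inequality gives
\[
-\ell\ge\log\Psi(0)\ge-\lambda r_*
\qquad\text{and}\qquad
A-1\ge\log A\ge\lambda(\xi-r_*),
\]
where $\xi=I(z_*)/r_*$ is standard normal.
Since $r_*\le R$ and $R\ge2$,
\[
\EE_\PP[F]\ge\frac\ell R\int_0^{1/R}v\,\frac{e^{-(r_*+v)^2/2}}{\sqrt{2\pi}}\,\mathrm dv\ge\frac{\ell}{16R^3}\,e^{-r_*^2/2}.
\]
If $r^2\ge r_*^2-1$, it follows that
\begin{equation}\label{eq:ratio}
Be^{-r^2/2}\le B'\,\EE_\PP[F],\qquad B'\coloneqq27R^3B/\ell .
\end{equation}
As $\log B'\le C\kappa\log R$ and $L\le C\log(DR)$, this proves the bound on $Y_r$.
The variance bound follows from $\EE[Y_r^2]\le\Theta\,\EE_\PP[F]\,\EE[Y_r]$.

(c) Put $\varepsilon'=\varepsilon/(2B')$ and $N=\lceil\log(8(R^2+1))/(2\varepsilon'^2)\rceil$.
For each $r$ with $r^2\in\{0,1,\dots,\lfloor R^2\rfloor\}$, let $\bar Y_r$ be the average of $N$ independent copies of $\min(Y_r,Be^{-r^2/2})$.
Return
\[
\max_r\bigl(\bar Y_r-\varepsilon'Be^{-r^2/2}\bigr).
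\]
By Hoeffding's inequality and a union bound, with probability at least $3/4$ every $\bar Y_r$ is within $\varepsilon'Be^{-r^2/2}$ of its mean.
By (a), each of these means is at most $\EE_\PP[F]$.
On this event, the output is therefore at most $\EE_\PP[F]$.
For $r^2=\lfloor r_*^2\rfloor$, the truncation has no effect by \eqref{eq:bound}.
By \eqref{eq:ratio}, the corresponding term is at least $(1-2\varepsilon'B')\EE_\PP[F]=(1-\varepsilon)\EE_\PP[F]$.

All norms in Definition~\ref{def:sampler} can be computed from the covariances $\langle\varphi_i,\varphi_j\rangle$.
Under $\PP_{f_\nu}$, the vector $(I(\varphi_i))_i$ is Gaussian with these covariances and with means $\langle\varphi_i,f_\nu\rangle$.
One copy of $Y_r$ thus takes a number of operations that is polynomial in $D$, $R$ and $1/\ell$.
After enlarging $C$, the total is at most $\varepsilon^{-2}\Theta$.
\end{proof}

\end{document}
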